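# The Critical Temperature of Quantal Response in Monotone Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantal response equilibria (QRE) model bounded rationality in mean field games (MFGs) through agents who noisily evaluate their own future play. Existing uniqueness and learning guarantees for these equilibria require the noise to dominate the Lipschitz constants of the game. We determine exactly how much noise is needed when the game is Lasry–Lions monotone instead. If agents make $n$ moves and their return varies by at most $R$, the logit QRE is unique in all such games if and only if the temperature is at least $\frac{n-1}{2n}R$. The Lipschitz constants play no role. The same temperature separates polynomial-time approximation from PPAD-hardness, and above it fictitious play with annealing converges. The threshold is unchanged for logistic noise, whereas no amount of Gaussian noise guarantees uniqueness. For receding horizon equilibria, we obtain a trade-off between noise and lookahead with an optimal leading constant.

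## 1 Introduction

Monotonicity (Lasry and Lions 2007) is the standard condition under which mean field games (MFGs) make a definite prediction. It expresses aversion to crowds, and it makes Nash equilibria (NE) learnable by fictitious play (Perrin et al. 2020) and by proximal methods (Guillou et al. 2026). Entropy-regularized equilibria (RE) of monotone games are unique at every temperature (Zhang et al. 2023). Without such structure, equilibrium computation is PPAD-hard (Yardim, Goldman, and He 2024).

To model bounded rationality, Eich et al. (2025) brought quantal response equilibria (McKelvey and Palfrey 1995, 1998) to MFGs. In their $Q^\pi$RE, agents respond noisily to the state-action values of their own policy. They show that fixed-point iteration converges when the temperature is large compared with the Lipschitz constants. For monotone games they prove convergence of fictitious play to RE and leave $Q^\pi$RE open.

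Recent temperature conditions in related models also depend on the strength of the interaction. These include the sharp spectral bound for static affine logit systems (Wang 2026) and horizon-independent contraction for discounted RE (Yan, Aydın, and Başar 2026). In static monotone population games no such condition is needed (Hofbauer and Sandholm 2007). The difficulty in dynamic games is that $Q^\pi$RE propagate values by the Boltzmann average, which can be expansive (Asadi and Littman 2017).

We therefore ask: *is there a level of noise at which monotonicity alone makes the $Q^\pi$RE unique, however steep the interaction?* There is, and it has a closed form. Our contributions are as follows:

- We identify the exact critical temperature $\alpha_c=\frac{n-1}{2n}R$ for every horizon, including the boundary case.
- We extend the threshold to other noise distributions and derive versions for receding horizons and mixing dynamics.
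- Above $\alpha_c$, we prove local and annealed convergence of fictitious play and give a globally convergent algorithm.
- We show that $\alpha_c$ is also the exact boundary between polynomial-time approximation and PPAD-hardness.

## 2 Equilibria in Monotone MFGs

This section recalls the model, states the threshold and proves the inequality behind it. The matching example follows in Section 4. Longer proofs are deferred to the appendix.

*Notation: $\mathcal P(\mathcal X)$ is the set of distributions on a finite set $\mathcal X$. For sequences of vectors, $\langle v,\mu\rangle=\sum_{t=1}^n\sum_x v_t(x)\mu_t(x)$ and $\|\mu\|=\max_t\|\mu_t\|_1$. The softmax at temperature $\alpha>0$ is $\mathrm{sm}_\alpha(q)_u\propto e^{q_u/\alpha}$.*

### 2.1 Mean Field Games

Let $\mathcal X$ and $\mathcal U$ be finite state and action spaces. Time runs over $t=0,\dots,n$, so agents make $n\ge1$ moves. This corresponds to $T=n+1$ in Eich et al. (2025). A Markov policy $\pi$ generates
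$$x_0\sim\mu_0,\qquad u_t\sim\pi_t(\cdot\mid x_t),\qquad x_{t+1}\sim p_t(\cdot\mid x_t,u_t).$$
Its mean field (MF) $\Gamma(\pi)=(\mu_t)_t$ consists of the laws of the $x_t$. The obtainable MFs form a convex set $\mathcal M$. The reward at time $t$ is $\bar r_t(x,u)+r_t(x,\mu_t)$. Since $r_0$ affects no choice, we set it to zero.

**Assumption 1 (Monotone MFG).** The kernels $p_t$ do not depend on the MF. Each $r_t$ is continuous, and for all $\mu,\mu'\in\mathcal P(\mathcal X)$,
$$\sum_x(\mu(x)-\mu'(x))\,(r_t(x,\mu)-r_t(x,\mu'))\le0 .$$

These are Assumptions 3 and 4 of Eich et al. (2025), without differentiability.

We call $v=(v_t(x))_{1\le t\le n,\,x\in\mathcal X}$ a *table* and put $v_0=0$. Each MF $\mu$ gives the table $r(\mu)=(r_t(x,\mu_t))$. A path is *feasible* if it has positive probability under the uniform policy. Its *return* is
$$G^v=\sum_{t=1}^n\big(\bar r_t(x_t,u_t)+v_t(x_t)\big).$$

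**Definition 1 (Span).** The span of a table $v$ is the largest difference in $G^v$ between two feasible paths with the same initial state. An MFG has span at most $R$ if $r(\mu)$ does for every $\mu\in\mathcal M$.

The span is a convex function of the table.

### 2.2 Quantal Response Equilibria

The state-action values of $\pi$ under $v$ are
$$Q^{\pi,v}_t(x,u)=\mathbb E^\pi\Big[\sum_{j=t}^n\big(\bar r_j(x_j,u_j)+v_j(x_j)\big)\,\Big|\,x_t=x,\ u_t=u\Big].$$
Define $\Phi(\pi)_t(\cdot\mid x)=\mathrm{sm}_\alpha\big(Q_t^{\pi,r(\Gamma(\pi))}(x,\cdot)\big)$.

**Definition 2 ($Q^\pi$RE; Eich et al. 2025).** A logit $Q^\pi$RE is a policy with $\pi=\Phi(\pi)$. The distance of a policy to equilibrium is $\Delta(\pi)=\max_{t,x}\|\pi_t(\cdot\mid x)-\Phi(\pi)_t(\cdot\mid x)\|_1$.

An equilibrium exists by Brouwer's theorem. For a fixed table $v$, backward induction gives a unique policy $\pi^v$ with $\pi^v=\mathrm{sm}_\alpha(Q^{\pi^v,v})$. It is smooth in $v$, and its last rule $\pi^v_n$ does not depend on $v$. Write $F(v)=\Gamma(\pi^v)$. The $Q^\pi$RE are exactly the policies $\pi^v$ with
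$$v=r(F(v)).\tag{1}$$

### 2.3 The Critical Temperature

For RE, the analogue of $F$ is the gradient of the convex soft value and is therefore monotone. For $Q^\pi$RE, a state has value $V=\sum_u\pi_uQ_u$, and the derivative $\partial V/\partial Q_u=\pi_u(1+(Q_u-V)/\alpha)$ can be negative. Improving a bad action can hurt an agent by making the mistake more likely. The following theorem says when this effect can overcome monotonicity.

**Theorem 1.** *Let $R>0$ and*
$$\alpha_c=\frac{n-1}{2n}\,R .$$

*(a) If $\alpha\ge\alpha_c$, every monotone MFG with $n$ moves and span at most $R$ has exactly one logit $Q^\pi$RE.*

*(b) If $\alpha<\alpha_c$, some monotone MFG with $n$ moves and span at most $R$ has a nondegenerate arc as its set of logit $Q^\pi$RE. The game can be taken to be a smooth potential game with deterministic transitions and $2n+1$ states.*

In particular, $\alpha\ge R/2$ gives uniqueness at every horizon.

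The proof uses the likelihood ratio formula (Williams 1992). Consider a differentiable curve of pairs $(\pi,v)$ along which $\pi$ has full support and $\pi_n$ is constant. Dots denote derivatives along the curve, and $\mu=\Gamma(\pi)$. Define the *scores* and their sums by
$$\xi_t=\frac{\dot\pi_t(u_t\mid x_t)}{\pi_t(u_t\mid x_t)},\qquad M=\sum_{t<n}\xi_t,\qquad S=\sum_{t<n}\xi_t^2,\qquad Z=M^2-S .$$

**Lemma 1.** *With $G=G^v$ and $\dot Q_t=\dot Q^{\pi,v}_t(x_t,u_t)$,*
$$\sum_{t<n}\mathbb E[\xi_t\dot Q_t]=\langle\dot v,\dot\mu\rangle+\tfrac12\mathbb E[GZ].\tag{2}$$
*Moreover $\|\dot\mu\|^2\le\mathbb E S$. If $v$ has span at most $R$, then*
$$\tfrac12\mathbb E[GZ]\le\tfrac R2\,\mathbb E Z^+\le\alpha_c\,\mathbb E S.\tag{3}$$

*Proof.* Each $\xi_t$ has mean zero given the history up to $x_t$. Hence $\mathbb E[Z\mid x_0]=0$ and $\mathbb EM^2=\mathbb ES$. Differentiating path probabilities gives $\dot\mu_t(x)=\mathbb E[\mathbf 1_{x_t=x}M]$. Thus $\|\dot\mu\|\le\mathbb E|M|\le\sqrt{\mathbb ES}$, and $\langle\dot v,\dot\mu\rangle=\mathbb E[\dot GM]$ for $\dot G=\sum_t\dot v_t(x_t)$.

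Differentiating $Q_t$ in the same way gives
$$\dot Q_t=\mathbb E\Big[\sum_{j\ge t}\dot v_j(x_j)+G\sum_{j>t}\xi_j\ \Big|\ x_0,u_0,\dots,x_t,u_t\Big].$$
Here we replaced the reward-to-go by $G$. This is allowed because their difference is determined by the conditioning and later scores have conditional mean zero. Now multiply by $\xi_t$, which is orthogonal to $\sum_{j<t}\dot v_j(x_j)$, and sum over $t$. Since $\sum_{t<j}\xi_t\xi_j=Z/2$, we obtain (2).

Let $G_{\min}(x_0)$ be the least return of a feasible path from $x_0$. Then
$$\mathbb E[GZ]=\mathbb E[(G-G_{\min})Z]\le R\,\mathbb EZ^+.$$
By Cauchy–Schwarz, $S\ge M^2/n$ on every path, so $Z^+\le(1-1/n)M^2$. Taking expectations proves (3). ∎

*Proof of Thm. 1(a) for $\alpha>\alpha_c$.* Let $v,v'$ have span at most $R$. Apply Lemma 1 along the segment between them, with the policy given by the response to the current table. Then $\alpha\xi_t=\dot Q_t-\mathbb E[\dot Q_t\mid x_t]$, so the left side of (2) equals $\alpha\mathbb ES$. Therefore
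$$\langle\dot v,\dot\mu\rangle=\alpha\,\mathbb ES-\tfrac12\mathbb E[GZ]\ge(\alpha-\alpha_c)\,\mathbb ES.\tag{4}$$
Integration and Jensen's inequality give
$$\langle v-v',F(v)-F(v')\rangle\ge(\alpha-\alpha_c)\,\|F(v)-F(v')\|^2.\tag{5}$$
If both tables solve (1), the left side is nonpositive by Assm. 1. So $F(v)=F(v')$, and then $v=v'$ by (1). ∎

The case $\alpha=\alpha_c$ is treated in Appendix A.

**Other noise distributions.** In a general $Q^\pi$RE, agents maximize $Q_t(x,u)+\epsilon_u$. We take the $\epsilon_u$ to be i.i.d., and Gumbel noise of scale $\alpha$ gives the logit case.

**Theorem 2.** *Let the noise have distribution function $P$ and a positive, bounded $C^1$ density $P'$.*

*(a) If $(\log(P'/P))'\ge-1/\alpha$ for some $\alpha>\alpha_c$, every monotone MFG with $n$ moves and span at most $R$ has a unique $Q^\pi$RE.*

*(b) Suppose $(\max_{i\le N}\epsilon_i-c_N)/s_N$ converges in law to a standard Gumbel variable, for constants $c_N$ and $s_N>0$ with $\limsup s_N<\alpha_c$. Then some such game has several $Q^\pi$RE.*

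Logistic noise of scale $s$ has $(\log(P'/P))'=-P/s$ and $s_N=s$, so its critical scale is again $\alpha_c$. Gaussian noise has $s_N\to0$. For $n\ge2$, uniqueness can therefore fail at every variance.

**Receding horizon equilibria.** In a receding horizon (RH) $Q^\pi$RE with lookahead $H$, the population at each time $t$ plays the first rule of a logit $Q^\pi$RE on the window $t,\dots,\min(t+H,n)$, started from the current MF. The equilibrium is the ensemble of these window policies. For $\gamma\in(0,1)$, call the dynamics *$\gamma$-mixing* if there are distributions $\nu_t$ with $p_t(\cdot\mid x,u)\ge(1-\gamma)\nu_t$ for all $x,u$.

**Theorem 3.** *Consider monotone MFGs with stage rewards in $[0,1]$. The RH $Q^\pi$RE is unique if $\alpha\ge(H-1)/2$. For $\gamma$-mixing dynamics, it is unique for every $H$ if $\alpha\ge\frac1{2(1-\gamma)}$.*

*The constant $\frac12$ is optimal in both statements. For each $c\in(0,\frac12)$, uniqueness can fail at $\alpha=cH$ for all large $H$, and at $\alpha=c/(1-\gamma)$ for all $\gamma$ close to $1$.*

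## 3 Learning Quantal Response Equilibria

We now show that $\alpha_c$ also governs learning. Throughout, the game is monotone with $n$ moves and span at most $R$, and the noise is Gumbel.

**Fictitious play.** Let $d^\pi_t(x,u)=\mu_t(x)\pi_t(u\mid x)$ be the occupancy measure of $\pi$. Let $\pi(d)$ be the policy obtained by normalizing $d$ at reachable states. Under Assm. 1, generalized fictitious play (GFP; Eich et al. 2025, Alg. 2) reads
$$d^{k+1}=\beta d^k+(1-\beta)\,d^{\Phi(\pi(d^k))}.$$
We combine it with the familiar idea of following logit equilibria from infinite temperature (McKelvey and Palfrey 1995; Turocy 2010).

**Theorem 4.** *Let $r$ be $C^1$ and $\alpha>\alpha_c$. There is $\beta_0<1$ such that the following hold for each $\beta\in(\beta_0,1)$.*

*(a) GFP converges linearly to the $Q^\pi$RE from every sufficiently close starting point.*

*(b) There is a finite decreasing sequence of temperatures ending at $\alpha$ with the following property. If GFP starts from the uniform policy and spends sufficiently many iterations at each intermediate temperature, then it converges linearly to the $Q^\pi$RE at the last one.*

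The threshold cannot be lowered. In the game of Thm. 1(b), no fixed point of GFP is isolated, so none attracts a neighborhood.

**Primal-dual iteration.** Inequality (5) also yields global convergence without smoothness or annealing. We treat the table as a separate variable and take projected steps in the manner of Arrow, Hurwicz, and Uzawa (1958). Let $B$ bound $|r|$ and $|\bar r|$. Let $\mathcal V$ be the convex set of tables with span at most $R$ and entries in $[-B,B]$.

> **Algorithm 1: Primal-dual response iteration.**
> 1. Input: $K\in\mathbb N$, $\nu^0\in\mathcal P(\mathcal X)^n$, $v^0\in\mathcal V$. Set $\eta=K^{-1/2}$.
> 2. For $k=0,\dots,K-1$, using Euclidean projections, set
>    $$\nu^{k+1}=\mathrm{Proj}_{\mathcal P(\mathcal X)^n}\big(\nu^k+\eta\,(r(\nu^k)-v^k)\big),\qquad v^{k+1}=\mathrm{Proj}_{\mathcal V}\big(v^k+\eta\,(\nu^k-F(v^k))\big).$$
> 3. Return $\bar\mu=\frac1K\sum_{k<K}F(v^k)$ and $\hat\pi=\pi^{r(\bar\mu)}$.

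**Theorem 5.** *Let $\kappa=\alpha-\alpha_c>0$, let $\mu^*$ be the equilibrium MF, and put $D^2=2n+4nB^2|\mathcal X|$. Then*
$$\|\bar\mu-\mu^*\|^2\le\frac{D^2}{\kappa\sqrt K}.$$
*If every $r_t(x,\cdot)$ is $L$-Lipschitz in $\|\cdot\|_1$, then also $\Delta(\hat\pi)\le\frac{nL}\alpha\big(1+\frac{nL}\kappa\big)\|\bar\mu-\mu^*\|$.*

**Complexity.** Let the data be rational. Let $r$ be given by a circuit with gates $+$, $\min$, $\max$, rational constants and multiplication by rational constants. Monotonicity and the bounds $R,B,L$ are promised.

**Theorem 6.** *(a) If $\alpha\ge\alpha_c$, a policy with $\Delta(\pi)\le\varepsilon$ can be computed in time polynomial in the input size, $B$, $L$, $1/\alpha$ and $1/\varepsilon$.*

*(b) Fix $n\ge2$ and rational $R$ and $\alpha$ with $0<\alpha<\alpha_c$. For some constant $\varepsilon>0$, the same task is PPAD-hard, even when $B=O(1)$ and $L=O(|\mathcal X|)$.*

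## 4 Extremal Examples

Equality in (3) suggests what to build. On each path, the scores should either all agree or sum to zero. Paths of the first kind should earn the highest return, and the others the lowest.

**The two-corridor problem.** Let $\alpha<\alpha_c$, and choose $\rho<R$ with $\alpha<\frac{n-1}{2n}\rho$. The states are a start state, two corridors $c_\sigma$ for $\sigma=\pm1$, and absorbing exits $e_{\sigma,t}$ for $1\le t<n$.

At time $0$, half of the actions lead to each corridor. At time $t\in\{1,\dots,n-1\}$ in $c_\sigma$, a fraction $\omega_t$ of the actions stay and the others lead to $e_{\sigma,t}$. All other transitions leave the state unchanged.

The only reward is $b(x_n)+\theta h(x_n)$, where $\theta\in\mathbb R$ is a parameter. We set
$$b(c_\sigma)=\rho,\qquad h(c_\sigma)=\sigma\Big(\alpha n-\frac{\rho(n-1)}2\Big),\qquad h(e_{\sigma,t})=-\sigma\,\frac{\rho\,t(t+1)}{2n},$$
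and all other values are zero. Write $y(\mu)=\sum_xh(x)\mu(x)$. Let $f(\theta)$ be the value of $y(\mu_n)$ under the logit response to this reward. The function $f$ is smooth, and it is odd by symmetry.

**Proposition 1.** *The action space and the fractions $\omega_t$ can be chosen so that $f'(0)<0$.*

*Proof.* Let $V_t$ be the value of $c_\sigma$ at time $t$, and let $q_t$ be the probability of staying. Then
$$\frac{q_t}{1-q_t}=\frac{\omega_t}{1-\omega_t}\exp\frac{V_{t+1}-\theta h(e_{\sigma,t})}\alpha,\qquad V_t=q_tV_{t+1}+(1-q_t)\,\theta h(e_{\sigma,t}).$$
First allow real fractions, and set $\omega_t/(1-\omega_t)=t\,e^{-\rho(t+1)/(n\alpha)}$. At $\theta=0$, backward induction gives $q_t=t/(t+1)$ and $V_t=\rho t/n$.

We claim that the derivatives at $\theta=0$ are
$$\dot V_t=\sigma\Big(\alpha t-\frac{\rho\,t(t-1)}{2n}\Big).$$
This holds at $t=n$. If it holds at $t+1$, then $\dot V_{t+1}-h(e_{\sigma,t})=\sigma\alpha(t+1)$. Thus $\dot q_t=\sigma q_t$, and
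$$\dot V_t=h(e_{\sigma,t})+q_t\,\sigma\alpha(t+1)+\dot q_tV_{t+1}=\sigma\Big(-\frac{\rho\,t(t+1)}{2n}+\alpha t+\frac{\rho t}n\Big),$$
which proves the claim.

Since $\dot V_1=\sigma\alpha$, entering $c_\sigma$ has score $\sigma$. Staying has score $\sigma$, and exiting at time $t$ has score $-\sigma t$. So $M=0$ on every path that exits, and $M=\sigma n$ on the remaining paths. These have total probability $\prod_tq_t=1/n$. Therefore
$$f'(0)=\mathbb E[h(x_n)M]=n\Big(\alpha-\frac{n-1}{2n}\rho\Big)<0 .$$
By continuity, the sign persists for nearby rational $\omega_t$. Take $|\mathcal U|$ to be an even common denominator. ∎

For instance, take $n=2$, $\rho=1$ and $\alpha=1/\log55<1/4$. Then 56 actions, of which one stays, realize the construction exactly. Raising $\theta$ lowers every payoff reachable through $c_{+1}$ and raises every payoff reachable through $c_{-1}$. Yet more agents enter $c_{+1}$, because its exits have become less tempting.

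*Proof of Thm. 1(b).* Choose $\theta_0>0$ so that $f'<0$ on $I=[-3\theta_0,3\theta_0]$ and $6\theta_0\|h\|_\infty\le R-\rho$. For $\theta\in I$, all values of $b+\theta h$ then lie in one fixed interval of length $R$.

Choose a smooth odd map $\psi:I\to(-2\theta_0,2\theta_0)$ with $\psi'>0$, with $\psi(\theta)=\theta$ for $|\theta|\le\theta_0$, and with $|\psi(\theta)|<|\theta|$ otherwise. Fix a bounded interval $Y\supseteq[-\|h\|_\infty,\|h\|_\infty]$. Extend $\psi\circ f^{-1}$ from $f(I)$ to a smooth $\phi:\mathbb R\to\mathbb R$ such that
$$-c_2\le\phi'\le-c_1<0\ \text{ on }\mathbb R,\qquad|\phi|\le2\theta_0\ \text{ on }Y,$$
for some constants $c_1,c_2$. Let the only reward be
$$r_n(x,\mu)=b(x)+\phi(y(\mu))\,h(x).$$
This is the gradient of a concave function of $\mu$, so the game is a monotone potential game. Its span is at most $R$.

Equation (1) becomes $\theta=\phi(f(\theta))$. Every solution lies in $I$, where the equation reads $\theta=\psi(\theta)$. The solutions are therefore exactly $[-\theta_0,\theta_0]$. They give distinct MFs because $f$ is injective on $I$. ∎

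**Arbitrary equilibrium sets.** Perturbing several copies of this game embeds any fixed-point problem. Let $\mathcal C=[-\theta_0,\theta_0]^m$.

**Proposition 2.** *Let $\alpha<\alpha_c$. For every Lipschitz $g:\mathcal C\to\mathcal C$, there is a monotone MFG with $n$ moves and span at most $R$ whose set of logit $Q^\pi$RE is homeomorphic to the fixed-point set of $g$.*

*Proof.* Take $m$ disjoint copies of the corridor problem, each with initial mass $1/m$. Put $y_i=m\sum_xh(x)\mu(i,x)$, which lies in $Y$ for obtainable MFs. Scalar functions act coordinatewise, and $\mathrm{clip}$ denotes projection onto $\mathcal C$. For $\delta\in(0,1)$, set
$$r_n((i,x),\mu)=b(x)+\Theta_i(y)h(x),\qquad\Theta(y)=(1-\delta)\phi(y)+\delta\,g(\mathrm{clip}\,\phi(y)).$$
On $Y^m$ we have $|\Theta_i|\le2\theta_0$, so the span is at most $R$. If $L_g$ is the Euclidean Lipschitz constant of $g$, the sum in Assm. 1 equals
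$$\tfrac1m(y-y')\cdot(\Theta(y)-\Theta(y'))\le\tfrac1m\big(\delta L_gc_2-(1-\delta)c_1\big)\|y-y'\|_2^2 .$$
This is nonpositive for small $\delta$.

Equilibria correspond to solutions $\theta\in I^m$ of $\theta=\Theta(f(\theta))$. For any $\theta\in I^m$ and $w=\mathrm{clip}\,\theta$,
$$\theta-\Theta(f(\theta))=(1-\delta)(\theta-\psi(\theta))+\delta\,(\theta-g(w)).$$
In each coordinate, the first term either vanishes or has the same sign as the second. Hence
$$\|\theta-\Theta(f(\theta))\|_\infty\ge\delta\|\theta-g(w)\|_\infty\ge\delta\|w-g(w)\|_\infty.\tag{6}$$
Together, the last two displays show that the solutions are exactly the fixed points of $g$. On this compact set, the map from $\theta$ to its policy is continuous and injective. ∎

## 5 Conclusion

Monotonicity makes the logit $Q^\pi$RE unique and efficiently approximable down to the temperature $\frac{n-1}{2n}R$. Immediately below it, monotone games can encode arbitrary fixed-point problems. The threshold is a worst case over finite action spaces and may be smaller when the number of actions is fixed. Our results assume transitions that do not depend on the MF. It remains open whether GFP converges above $\alpha_c$ from every starting point, without annealing.

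## A Proof of Theorem 1 at the Critical Temperature

Let $\alpha=\alpha_c>0$, so that $n\ge2$, and let $v,v'$ solve (1). Along the segment between them, $\langle\dot v,\dot\mu\rangle$ is continuous and nonnegative by (4). Its integral is nonpositive by Assm. 1, so it vanishes identically. Both inequalities in (3) are then equalities. At every point of the segment and on every feasible path,
$$Z^+=(1-1/n)M^2,\qquad(G-G_{\min})Z=RZ^+ .$$

Call a feasible path *active* if $S>0$ on it. An active path has $Z\ne0$, since otherwise the first identity gives $M=0$ and then $S=0$. By the second identity, its return satisfies $G-G_{\min}\in\{0,R\}$.

Fix an interior point of the segment. Two active paths with the same initial state remain active nearby. The difference of their returns is affine along the segment and locally takes values in $\{0,\pm R\}$, so it is constant. Thus $\dot G$ has a single value on all active paths from a given initial state.

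Suppose an active path exists. Let $t$ be the last time at which some feasible path has a nonzero score, and fix the history of such a path up to $x_t$. Since $\xi_t$ has conditional mean zero, there are actions $u^+$ and $u^-$ with positive and negative score. All later scores vanish, so
$$\alpha\big(\xi_t(u^+)-\xi_t(u^-)\big)=\mathbb E[\dot G\mid\text{history},u^+]-\mathbb E[\dot G\mid\text{history},u^-].$$
Every path in these expectations is active, so the right side is zero. This is a contradiction. Hence all scores vanish, $F(v)=F(v')$, and $v=v'$. ∎

## B Proof of Theorem 2

**(a)** Fix a vector of values $Q$. Put $a_u(z)=(P'/P)(z-Q_u)$ and $W(z)=\prod_uP(z-Q_u)$. The choice probabilities $\pi_u=\int Wa_u\,dz$ are positive, $C^1$ in $Q$, and invariant under adding a constant to $Q$.

Their Jacobian $J$ has off-diagonal entries $-\int Wa_ua_{u'}\,dz$ and zero row sums. It is therefore symmetric and positive semidefinite. Since $0\le Wa_u\le P'(z-Q_u)$, integration by parts along suitable endpoints gives
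$$\int W'a_u\,dz=-\int Wa_u'\,dz\le\pi_u/\alpha .$$
Using $W'=W\sum_ua_u$, we get for every vector $q$
$$q^\top Jq=\int\Big(W'\sum_ua_uq_u^2-W\Big(\sum_ua_uq_u\Big)^2\Big)dz\le\frac1\alpha\sum_u\pi_uq_u^2 .$$

With $\Lambda=\mathrm{diag}(\pi)$, we have shown $0\preceq J\preceq\Lambda/\alpha$. This implies $\alpha J\Lambda^{-1}J\preceq J$. Since $\dot\pi=J\dot Q$, it follows that $\mathbb E[\xi_t\dot Q_t]\ge\alpha\mathbb E\xi_t^2$. Lemma 1 now yields (5) and uniqueness as before.

**(b)** Choose $\alpha$ with $\limsup s_N<\alpha<\alpha_c$, and take the corridor problem for this $\alpha$. Replace each action by $N$ copies and multiply all rewards by $s_N/\alpha$, which is at most one for large $N$.

As functions of the unscaled values, the probabilities of the groups of copies converge locally uniformly to $\mathrm{sm}_\alpha$. By backward induction, the resulting function $f_N$ converges pointwise to $f$. So $f_N(\theta_0)<f_N(-\theta_0)$ for large $N$.

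Choose a smooth nonincreasing $\phi_N:\mathbb R\to[-\theta_0,\theta_0]$ with $\phi_N(f_N(\pm\theta_0))=\pm\theta_0$. The terminal reward $\frac{s_N}\alpha(b+\phi_N(y(\mu))h)$ defines a monotone game of span at most $R$. Both $\theta_0$ and $-\theta_0$ give equilibria, with distinct MFs. ∎

## C Proof of Theorem 3

It suffices to prove uniqueness in each window from every initial distribution, and then to proceed forward in time. A window without moves is trivial. A window with $1\le k\le H$ moves has span at most $k$. Thm. 1(a) applies to it once $\alpha\ge(k-1)/2$, which proves the first claim.

**Mixing dynamics.** Realize each transition with an independent coin, which with probability $1-\gamma$ resets the state to a fresh sample from $\nu_t$. Given all coins, the segments between resets are independent, and the scores remain martingale differences.

Let $\ell_t\in[0,1]$ be the stage reward, and let $\tau(t)$ be the start of the segment containing $t$. For $i<j$, the product $\ell_t\xi_i\xi_j$ has mean zero given the coins unless $\tau(t)\le i<j\le t$. Indeed, if $j>t$, then $\xi_j$ is centered given the past. If $j\le t$ and $i<\tau(t)$, the scores from earlier segments form an independent centered factor. Hence
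$$\mathbb E[\ell_tZ]=2\,\mathbb E\Big[\ell_t\sum_{\tau(t)\le i<j\le t}\xi_i\xi_j\Big]\le\mathbb E\Big(\sum_{i=\tau(t)}^t\xi_i\Big)^2=\sum_{i\le t}\gamma^{t-i}\,\mathbb E\xi_i^2 .$$
Summing over a window with $k$ moves gives
$$\tfrac12\mathbb E[GZ]\le\frac{1-\gamma^{k+1}}{2(1-\gamma)}\,\mathbb ES .$$
The coefficient is strictly less than $\alpha$. Tables with stage rewards in $[0,1]$ form a convex set, so the proof of (5) applies with this coefficient in place of $\alpha_c$.

**Sharpness.** Given $c<\frac12$, choose $k$ and $R<1$ with $c<\frac{k-1}{2k}R$. Take the game of Thm. 1(b) with $k$ moves at temperature $c$. Extend it to $n=H$ moves by freezing the state after time $k$. At each time $t=k,\dots,H$, pay
$$\frac H{H-k+1}\big(b+\phi(y(\mu_t))h\big).$$
This multiplies the original return by $H$, so the first window has a continuum of equilibria at $\alpha=cH$. Each extends to an RH equilibrium by Brouwer's theorem. For large $H$, adding a constant puts the stage rewards in $[0,1]$.

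For the mixing claim, let every transition lead with probability $1-\gamma$ to a new absorbing state where $b=h=0$. For $\gamma$ near $1$ we still have $f'(0)<0$, so $\phi$ can be constructed as before. Choose $Y$ to contain $\pm\gamma^{k-H}\|h\|_\infty$. At each time $t=k,\dots,H$, pay
$$\frac{b+\phi(\gamma^{k-t}y(\mu_t))\,h}{1-\gamma^{H-k+1}} .$$
Since $y(\mu_t)=\gamma^{t-k}y(\mu_k)$, the value at time $k$ is $(b+\phi(y(\mu_k))h)/(1-\gamma)$. This gives a continuum of equilibria at $\alpha=c/(1-\gamma)$. For large $H$, the stage rewards again fit in an interval of length one. ∎

## D Proof of Theorem 4

Restrict policies to reachable time-state pairs. For $\lambda\in[0,1/\alpha]$, let $\Phi_\lambda$ be the map $\Phi$ at temperature $1/\lambda$. Its fixed point is unique by Thm. 1, and it is uniform for $\lambda=0$. By uniqueness and compactness, the corresponding occupancy measure $d_\lambda$ is continuous in $\lambda$.

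Identify tangent vectors at the fixed point with their scores, and use the inner product $(\xi,\xi')=\sum_t\mathbb E[\xi_t\xi'_t]$. The image of $D\Phi_\lambda$ lies in the subspace $\xi_n=0$. For $\xi$ in this subspace, apply Lemma 1 with $v=r(\Gamma(\pi))$. Assm. 1 gives $\langle\dot v,\dot\mu\rangle\le0$, so
$$(\xi,D\Phi_\lambda\xi)=\lambda\sum_t\mathbb E[\xi_t\dot Q_t]\le\lambda\alpha_c\,(\xi,\xi).$$
Thus all eigenvalues $\zeta$ of $D\Phi_\lambda$ satisfy $\operatorname{Re}\zeta\le\alpha_c/\alpha<1$. They are also bounded uniformly in $\lambda$.

On policies with full support, $\pi\mapsto d^\pi$ is a diffeomorphism onto the relative interior of the occupancy polytope. So the Jacobian of GFP at $d_\lambda$ has eigenvalues $1-(1-\beta)(1-\zeta)$. These lie in the open unit disc whenever
$$0<1-\beta<\frac{2\operatorname{Re}(1-\zeta)}{|1-\zeta|^2}.$$
A single $\beta_0$ therefore works for all $\lambda$, which proves (a).

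Fix $\beta\in(\beta_0,1)$. For each $\lambda$ there are a norm, a closed ball and a neighborhood of $\lambda$ with the following property. For all $\lambda'$ in the neighborhood, GFP at $\lambda'$ is a contraction of the ball, with $d_{\lambda'}$ in its interior.

By the Lebesgue number lemma, there is a grid $0=\lambda_0<\dots<\lambda_J=1/\alpha$ in which consecutive points share such a neighborhood. The uniform start lies in the ball for $(\lambda_0,\lambda_1)$. Inductively, the iterates at $\lambda_j$ converge to $d_{\lambda_j}$, so they eventually stay in the ball for $(\lambda_j,\lambda_{j+1})$. This proves (b). ∎

## E Proof of Theorem 5

Write $w=(\nu,v)$ and $\Psi(w)=(v-r(\nu),\,F(v)-\nu)$. Algorithm 1 is $w^{k+1}=\mathrm{Proj}(w^k-\eta\Psi(w^k))$. The point $w^*=(\mu^*,v^*)$ with $v^*=r(\mu^*)$ is feasible and satisfies $\Psi(w^*)=0$. The cross terms cancel, so Assm. 1 and (5) give
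$$\Psi(w)\cdot(w-w^*)=-\langle r(\nu)-r(\mu^*),\nu-\mu^*\rangle+\langle v-v^*,F(v)-\mu^*\rangle\ge\kappa\|F(v)-\mu^*\|^2 .$$
Both $\|\Psi\|_2$ and the diameter of the feasible set are at most $D$. Hence
$$\|w^{k+1}-w^*\|_2^2\le\|w^k-w^*\|_2^2-2\eta\kappa\|F(v^k)-\mu^*\|^2+\eta^2D^2 .$$
Summing over $k$ and using convexity proves the first bound.

Let $e=\|\bar\mu-\mu^*\|$ and $\hat\mu=\Gamma(\hat\pi)$. Since $\bar\mu\in\mathcal M$, inequality (5) applies to $r(\bar\mu)$ and $v^*$. It gives $\kappa\|\hat\mu-\mu^*\|\le nLe$. The state-action values of $\hat\pi$ under $r(\hat\mu)$ and $r(\bar\mu)$ therefore differ by at most
$$nL\|\hat\mu-\bar\mu\|\le nL(1+nL/\kappa)\,e.$$
Finally, $\mathrm{sm}_\alpha$ is $(1/\alpha)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, which proves the second bound. ∎

## F Proof of Theorem 6

**(a)** All state-action values are bounded by $2(n+1)B$. Raising the temperature by $\varepsilon\alpha^2/(4(n+1)B)$ therefore changes $\Delta$ by at most $\varepsilon/2$. At the raised temperature $1/\kappa$ is polynomially bounded, so Thm. 5 gives accuracy $\varepsilon/4$ in polynomially many iterations.

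The set $\mathcal V$ has a linear description of polynomial size, using auxiliary variables that bound the largest and smallest return from each time-state pair. Both projections are thus convex quadratic programs, which are solvable in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).

We round before each projection. A Euclidean error $e\le1$ per step adds $O(De\sqrt K/\kappa)$ to the first bound of Thm. 5. Each step of the backward and forward recursions amplifies errors by at most a polynomial factor. Polynomially many bits therefore suffice throughout.

**(b)** We use the following theorem of Rubinstein (2018). For some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game with degree at most three, two actions per player and edge payoffs in $[0,1]$.

Take such a game with $m$ players. For a mixed profile $s\in[0,1]^m$, let $A_i(s)\in[-3,3]$ be the advantage of action $1$ over action $0$ for player $i$. Set
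$$g_i(s)=\min\{1,\max\{0,s_i+A_i(s)\}\}.$$
The linear part of $A$ has at most three nonzero entries per row and column, each at most $2$ in absolute value. So $g$ is $7$-Lipschitz in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

If $A_i\ge0$, the regret of player $i$ is $(1-s_i)A_i\le3\min\{1-s_i,A_i\}=3|g_i(s)-s_i|$. The case $A_i<0$ is symmetric. It thus suffices to find a point with small constant residual $\|g(s)-s\|_\infty$.

Rescale $g$ to $\mathcal C$ and use the construction of Prop. 2 with rational $\rho$ and $\theta_0$. Fix a rational $\delta>0$ with $14\delta c_2\le(1-\delta)c_1/2$. For $\varepsilon\le\theta_0$, replace $\phi$ by a rational piecewise linear function that is within $\varepsilon$ of $\phi$ on $Y$ and has slopes in $[-2c_2,-c_1/2]$. Call the resulting coupling $\tilde\Theta$.

The game remains monotone by the choice of $\delta$. Its span is at most $R$, because $\tilde\Theta(Y^m)\subseteq I^m$. It has a circuit of polynomial size, with $B=O(1)$ and $L=O(m)$.

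Let $\Delta(\pi)\le\varepsilon$. Compute $y$ from $\Gamma(\pi)$ and put $\theta=\tilde\Theta(y)$. The implied constants below do not depend on $m$ or $\varepsilon$. Backward induction within copy $i$ shows that $\pi$ is within $O(\varepsilon)$ of the exact response to $b+\theta_ih$. Hence $\|y-f(\theta)\|_\infty=O(\varepsilon)$.

On $Y^m$, the map $\tilde\Theta$ is within $7\varepsilon$ of $\Theta$, and $\Theta$ is $7c_2$-Lipschitz in $\|\cdot\|_\infty$. It follows that $\|\theta-\Theta(f(\theta))\|_\infty=O(\varepsilon)$. By (6), the point $w=\mathrm{clip}\,\theta$ satisfies $\|w-g(w)\|_\infty=O(\varepsilon)$. For a sufficiently small constant $\varepsilon$, rescaling $w$ gives an $\varepsilon_0$-approximate Nash equilibrium. ∎
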